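# Tensor Dimension Reduction without the Linear Condition: A Hall–Li Theorem for Random Rank-One Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse regression for tensor predictors assumes that the predictor has a linear conditional mean given the indices. The usual defence is the theorem of Hall and Li on uniformly random directions, which says nothing about the null set of rank-one directions. We prove a counterpart for rank-one directions with Gaussian factors. Let the tensor order be fixed, let all dimensions grow, and let the largest covariance eigenvalue be at most a constant times the average one. We show that three properties are equivalent: (a) the predictor has nearly constant norm and all its unfoldings have diverging stable rank; (b) its rank-one projections are nearly normal; (c) its conditional mean, given these projections plus arbitrarily small normal noise, is nearly linear in spectral norm. No density and no moment beyond the second is assumed. We bound the bias of inverse regression for every link, at a rate that is sharp up to logarithms for Gaussian-smoothed links. Under additional small-ball and coverage conditions, a convex program consistently estimates the index space of such a $p_1\times p_2$ predictor from $p_1+p_2$ observations, up to logarithmic factors, with the link and covariance unknown. Under the same conditions, vectorized sliced inverse regression can fail with infinite data.

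**Keywords:** linear condition, matrix chaos, sliced inverse regression, sufficient dimension reduction, tensor predictor

## 1 Introduction

Many predictors are arrays, such as images or expression levels indexed by gene and tissue. For a predictor $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_m}$, Xing, Zeng, Ye and Zhong proposed the parsimonious tensor dimension reduction (pTDR) model
$$Y=g(\langle \mathbf X,\beta_1\rangle,\ldots,\langle \mathbf X,\beta_K\rangle,e),\tag{1}$$
where $g$ is unknown, $e$ is independent noise and each $\beta_k$ has rank one. They maximize the criterion of sliced inverse regression (SIR; Li, 1991) over rank-one tensors. Their guarantee needs a linear condition on the conditional mean of $\mathbf X$, as do those for dimension folding (Li et al., 2010) and tensor SIR (Ding and Cook, 2015). This paper asks when that condition can be dropped.

Two examples motivate the answer. In both, $\mathbf X$ is $p\times p$, $\beta=ab^\top/p$ with independent standard normal vectors $a$ and $b$, and $Y=\operatorname{sign}\langle \mathbf X,\beta\rangle$.

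*Example 1: Single entries.* Let $\mathbf X$ be uniform on the matrices $\pm p\,e_ie_j^\top$. Then $\mathrm E(\mathbf XY\mid\beta)=\operatorname{sign}(a)\operatorname{sign}(b)^\top/p$. This matrix has rank one, and its cosine with $\beta$ tends to $2/\pi$. Both SIR and the rank-one search return the wrong direction.

*Example 2: Signed permutations.* Let $\mathbf X/p$ be uniform, with a random sign, on an orthonormal basis of rescaled signed permutation matrices (Section 4). Again $\mathrm E(\mathbf XY\mid\beta)$ stays at a fixed angle from $\beta$, so SIR fails. Yet Theorem 3.1 below shows that its best rank-one approximation is asymptotically parallel to $\beta$.

The classical theory treats directions that are uniform on the sphere. Diaconis and Freedman (1984) gave conditions for most projections to be nearly normal, and Dümbgen and Del Conte-Zerial (2013) proved their necessity. Hall and Li (1993) proved near linearity of the conditional mean. Leeb (2013) and Steinberger and Leeb (2018) strengthened that result under density and moment conditions. For structured signals, Plan and Vershynin (2016) handle an unknown link with normal predictors, and Ai et al. (2014) handle binary responses with independent sub-Gaussian entries.

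The classical theory does not settle the tensor problem. *First*, rank-one directions form a null set of the sphere. *Second*, the two designs above differ only by a rotation of $\mathbb R^{p^2}$, so no rotation-invariant condition can separate them.

Our approach is to measure nonlinearity in the spectral norm, which is all that a low-rank search can detect. In this norm, near linearity requires nothing beyond near normality of the projections. Both are governed by the singular values of the individual observations. The nonlinear part of a slice mean may keep a fixed length, but it is then spread over many singular directions. Thus a rank constraint removes a bias of SIR as well as reducing its variance.

The proof uses the noncommutative Khintchine inequality in the iterated form of Haagerup and Pisier (1993); see also Bandeira et al. (2025). The normal approximation belongs to the fourth moment theory of Nualart and Peccati (2005). The main new steps are a representation of the nonlinear part of any smoothed link through two independent copies of the indices, and a spectral bound for the resulting random matrix.

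## 2 Tensor Dimension Reduction with Random Directions

### 2.1 Model setup

Fix $m\ge2$ and put $D=p_1\cdots p_m$. For $S\subseteq\{1,\ldots,m\}$, let $D_S=\prod_{i\in S}p_i$, and let $T_S$ be the $D_S\times D_{S^c}$ unfolding of a tensor $T$. A nonempty proper subset $S$ is called a *cut*. We write $\|T\|$ for the Frobenius norm and $\|T\|_S=\|T_S\|_{\rm op}$. The stable rank of $T_S$ is $\|T\|^2/\|T\|_S^2$.

The predictor has mean zero and covariance operator $\Sigma$, so that $\Sigma B=\mathrm E[\mathbf X\langle \mathbf X,B\rangle]$. No Kronecker form is assumed. Put $x=\mathbf X/\sqrt D$ and
$$\kappa=\|\Sigma\|_{\rm op},\qquad \kappa_S=\max\Big\{\frac{\|\mathrm E\,\mathbf X_S\mathbf X_S^\top\|_{\rm op}}{D_{S^c}},\ \frac{\|\mathrm E\,\mathbf X_S^\top \mathbf X_S\|_{\rm op}}{D_S}\Big\}.$$
Then $\mathrm E\|x\|^2\le\kappa_S\le\kappa$, and all three equal one when $\Sigma=I$.

As in Hall and Li, the directions are drawn once, independently of $(\mathbf X,e)$. Let $a^{(i)}_j\sim N(0,I_{p_i})$ be independent over the modes $i$ and labels $j$. Given $K$ distinct label tuples $j(k)=(j_1(k),\ldots,j_m(k))$, set
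$$\beta_k=D^{-1/2}\,a^{(1)}_{j_1(k)}\circ\cdots\circ a^{(m)}_{j_m(k)},\qquad Z_k=\langle \mathbf X,\beta_k\rangle,\qquad Z=(Z_1,\ldots,Z_K).\tag{2}$$
Directions may share factors. A full grid of tuples gives the dimension folding model. The target is $\mathcal S=\operatorname{span}\{\beta_1,\ldots,\beta_K\}$. We write $\mathrm E_X$ for expectation over $\mathbf X$ alone and $\mathrm E$ for expectation over everything.

### 2.2 The bias of inverse regression

Let $N\sim N(0,I_K)$. For a bounded function $f$ on $\mathbb R^K$, define
$$f_0=\mathrm Ef(N),\qquad f_k=\mathrm E[N_kf(N)],\qquad f^\sharp(z)=f(z)-f_0-\sum_kf_kz_k,$$
and
$$R(f)=\mathrm E_X[\mathbf Xf(Z)]-\sum_kf_k\,\Sigma\beta_k=\mathrm E_X[\mathbf Xf^\sharp(Z)].\tag{3}$$

For slices $I_1,\ldots,I_H$, let $f^h(z)=P\{g(z,e)\in I_h\}$. The unnormalized mean of slice $h$ is $\mathrm E_X[\mathbf Xf^h(Z)]$. It equals $\Sigma L_h+R(f^h)$, where $L_h=\sum_kf_k^h\beta_k\in\mathcal S$.

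If $B$ is a combination of $r$ rank-one tensors, then
$$|\langle R(f^h),B\rangle|\le\sqrt r\,\|R(f^h)\|_S\|B\|.$$
Step $r$ of the pTDR search evaluates the slice means only at such tensors. Hence $\|R(f^h)\|_S$ controls the bias that the search encounters.

We also write $\|f\|_\gamma^2=\mathrm Ef(N)^2$ and $P_\theta f(z)=\mathrm Ef(\theta z+\sqrt{1-\theta^2}N)$.

### 2.3 Estimation of the index space

Let $(\mathbf X_j,Y_j)$, $j\le n$, be independent observations from (1), given the directions. Write $\|\cdot\|_*$ for the matrix nuclear norm.

**Algorithm 1: Penalized inverse regression**

1. Choose a cut $S$ and $\lambda>0$. Put $\delta_j=1\{\|\mathbf X_j\|^2\le2D\}$.
2. For each slice, compute
$$\widehat B_h\in\arg\min_B\ \frac1{2n}\sum_j\delta_j\big(1\{Y_j\in I_h\}-\langle \mathbf X_j,B\rangle\big)^2+\lambda\|B_S\|_*.$$
3. Form the matrix with columns $\operatorname{vec}(\widehat B_h)$. Return the span $\widehat{\mathcal S}$ of its left singular vectors whose singular values exceed $\sqrt\lambda$.

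Step 2 is the usual nuclear-norm regression (Negahban and Wainwright, 2011). What is new is its guarantee.

## 3 Theoretical results

### 3.1 Main conditions

**Condition 1 (Spread Condition).** *For $\varepsilon\in(0,1/2]$, let $G$ be the event that*
$$\big|\|x\|^2-1\big|\le\varepsilon\quad\text{and}\quad\|x\|_S\le\varepsilon\ \text{ for every cut }S.\tag{4}$$
*The predictor is called $\varepsilon$-spread if $\mathrm E[(1+\|x\|^2)1_{G^c}]\le\varepsilon^2$.*

**Condition 2 (Small-Ball Condition).** *There is $b>0$ with $P\{|\langle \mathbf X,B\rangle|\ge b\|B\|\}\ge b$ for every tensor $B$.*

**Condition 3 (Coverage Condition).** *The $H\times K$ matrix $(f^h_k)$ has rank $K$.*

Condition 1 replaces the linear condition. It does not involve the unknown directions, and (4) can be checked for each observation. Example 2 is $p^{-1/2}$-spread, whereas Example 1 has $\|x\|_S=1$. Conditions 2 and 3 are used only for estimation.

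*Remark 3.1.* An independent random scale $\varrho>0$ with finite mean is harmless. Indeed, $\mathrm E_X\mathrm E_\varrho[\varrho \mathbf Xf(\varrho Z)]=\mathrm E_X[\mathbf X\tilde f(Z)]$ for the bounded function $\tilde f(z)=\mathrm E[\varrho f(\varrho z)]$. So the next theorem also controls the slice means of $\varrho\mathbf X$.

### 3.2 Main results

**Theorem 3.1 (Bias Bound).** *Let $\mathbf X$ be $\varepsilon$-spread and let the directions follow (2). For a cut $S$ and $\theta\in(0,1)$, put*
$$\eta=C_mK^3(1-\theta)^{-m-1/2}\sqrt{\kappa\kappa_S}\;\varepsilon\log^m(1/\varepsilon),$$
*where $C_m$ depends only on $m$. Every measurable $f:\mathbb R^K\to[-1,1]$ satisfies*
$$\mathrm E\|R(P_\theta f)\|_S\le\eta,\qquad \mathrm E\|R(f)\|_S\le\eta+3\sqrt\kappa\,\|f-P_\theta f\|_\gamma.\tag{5}$$

When $\kappa$ is bounded and $\varepsilon\to0$, this has three consequences.

* The bias vanishes for every fixed link, because $\|f-P_\theta f\|_\gamma\to0$ as $\theta\to1$.
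* For a 1-Lipschitz $f$, the Hermite expansion gives $\|f-P_\theta f\|_\gamma\le\sqrt{1-\theta}$. The bias therefore vanishes whenever $K^3\varepsilon\log^m(1/\varepsilon)\to0$, so $K$ may grow polynomially in $1/\varepsilon$.
* Call a link *Gaussian-smoothed* if $Y=g_1(Z+\tau N,e)$ with $\tau>0$ and independent $N$. Then each $f^h$ has the form $P_\theta f$ with $\theta=(1+\tau^2)^{-1/2}$. For fixed $K$ and $\tau$, the bias is $O(\varepsilon\log^m(1/\varepsilon))$.

**Theorem 3.2 (Almost Linearity).** *Fix $m\ge2$. Consider centered predictors with $\mathrm E\|\mathbf X\|^2=D$, $\kappa=O(1)$ and $\min_ip_i\to\infty$, and directions $\beta=(\beta_k)$ from (2). Fix a cut $S$ and $\tau>0$, and let $W=Z+\tau N$ with independent $N$. For $K=1$, the following are equivalent.*

*(a) In probability, $\|x\|\to1$ and $\|x\|_U\to0$ for every cut $U$.*

*(b) The conditional law of $Z$ given $\beta$ converges weakly to $N(0,I_K)$ in probability.*

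*(c) In probability,*
$$\Big\|\mathrm E(\mathbf X\mid W,\beta)-\frac1{1+\tau^2}\sum_kW_k\,\Sigma\beta_k\Big\|_S\to0 .$$

*Moreover, (a) implies (b) and (c) for every fixed $K$ and every choice of label tuples.*

Some noise in $W$ is needed at this generality, because a discrete predictor is almost surely determined by one exact projection. The necessity of (a) concerns this noisy form of linearity.

**Theorem 3.3 (Consistency).** *Assume (1) and (2). Fix $m$, $K$, the link, the slices and a cut $S$. Suppose that $\kappa=O(1)$, that Condition 1 holds with $\varepsilon\to0$, and that Conditions 2 and 3 hold with fixed $b$. Let $d=\max(D_S,D_{S^c})$, and suppose that $d\log^{m+1}n=o(n)$. Then*
$$r_n:=\varepsilon+\max_h\mathrm E\|R(f^h)\|_S+\sqrt{d\log^{m+1}(n)/n}\ \longrightarrow0.$$
*If $\lambda\to0$ and $r_n/\lambda\to0$, then $P(\dim\widehat{\mathcal S}=K)\to1$, and the orthogonal projections satisfy*
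$$\|\Pi_{\widehat{\mathcal S}}-\Pi_{\mathcal S}\|_{\rm op}=O_P(\lambda).$$

For matrices, $d=\max(p_1,p_2)$, so the sample size is within logarithmic factors of the number of parameters. For $p\times\cdots\times p$ tensors, one can take $d=p^{\lceil m/2\rceil}$.

## 4 A Worked Design

Let $p=2^r\ge4$, and index every mode by $\mathbb F_2^r$. For $u\in\mathbb F_2^r$ and $l=(l_2,\ldots,l_m)\in(\mathbb F_2^r)^{m-1}$, put
$$E_{u,l}=p^{-1/2}\sum_{j}(-1)^{u\cdot j}\,e_j\circ e_{j+l_2}\circ\cdots\circ e_{j+l_m}.$$
These $D$ tensors are orthonormal. Across every cut, each has $p$ nonzero singular values, all equal to $p^{-1/2}$.

For a power of two $\kappa\le p$, restrict $u$ to a set of size $p/\kappa$, and let $\mathbf X^{(\kappa)}$ be uniform on the resulting tensors $\pm\sqrt D\,E_{u,l}$. This predictor is $p^{-1/2}$-spread. Its covariance is $\kappa$ times a projection, and averaging over $l$ gives $\kappa_{\{1\}}=1$.

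**Proposition 4.1.** *Let $K=1$ and $p\to\infty$.*

*(i) For each bounded, continuous, odd $f\ne0$, there is $c>0$ such that $\mathbf X^{(\kappa)}$ has $\mathrm E\|R(f)\|_{\{1\}}\ge c\sqrt{\kappa/p}$ for all large $p$ and all $\kappa$.*

*(ii) Fix $\omega\in(0,1)$. Let $\mathbf X=\sqrt\omega\,\mathbf X^{(1)}+\sqrt{1-\omega}\,\mathbf V$, where $\mathbf V$ is an independent standard normal tensor, and let $Y=\operatorname{sign}\langle \mathbf X,\beta\rangle$. Then $\mathbf X$ has a positive density and identity covariance, and Conditions 1–3 hold with $\varepsilon\to0$ and fixed $b$. The angle $\vartheta$ between $\beta$ and the population SIR direction satisfies*
$$\tan^2\vartheta\to\omega(\arcsin\omega-\omega)>0\quad\text{in probability.}$$

Part (i), applied to $P_\theta(\operatorname{sign})$, shows that the factor $\sqrt\kappa\,\varepsilon$ in the first bound of (5) cannot be improved. In part (ii), SIR fails at the population level, while Algorithm 1 is consistent.

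## 5 Discussions

For spread predictors and random directions, low-rank inverse regression needs neither the linear condition nor a Kronecker covariance. Three limits remain.

First, the theorems concern most directions, not a prescribed one. Second, all modes must be large, since (4) forces $\min_ip_i\ge1/(2\varepsilon^2)$. Data with only a few tissues are therefore not covered.

Third, the result does not extend to conditional second moments. For $\mathbf X^{(1)}$, translate the coordinates of every factor of $\beta$ by the same $t\ne0$, and call the result $\tilde\beta$. Then $\langle\beta,\tilde\beta\rangle\to0$ in probability, but $\langle E_{u,l},\tilde\beta\rangle=(-1)^{u\cdot t}\langle E_{u,l},\beta\rangle$. An even link cannot distinguish these two directions.

## 6 Appendix: proofs of main theorems

The letter $C$ denotes constants depending only on $m$. We use three standard inequalities.

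* *Hypercontractivity.* A polynomial $Q$ of degree $k$ in normal variables satisfies $\|Q\|_{L^q}\le(q-1)^{k/2}\|Q\|_{L^2}$ for $q\ge2$.
* *Poincaré inequality.* For a standard normal vector $a$, $\operatorname{var}F(a)\le\mathrm E\|\nabla F(a)\|^2$.
* *Noncommutative Khintchine inequality* (Lust-Piquard; see Pisier, 2003, Section 9.8). Let $\|\cdot\|_{(q)}$ be the Schatten norm, with $q\ge2$. For independent standard normal variables or random signs $\zeta_j$, and fixed matrices $A_j$,
$$\Big(\mathrm E\Big\|\sum_j\zeta_jA_j\Big\|_{(q)}^q\Big)^{1/q}\le C\sqrt q\,\max\big\{\|[A_1,A_2,\ldots]\|_{(q)},\ \|[A_1^\top,A_2^\top,\ldots]\|_{(q)}\big\}.\tag{A.1}$$

For any random vector $\xi$ we also have
$$\|\mathrm E[\mathbf X\circ\xi]\|^2\le\kappa\,\mathrm E\|\xi\|^2.\tag{A.2}$$
For scalar $\xi$, pair the expectation with a unit tensor and apply Cauchy–Schwarz. The general case follows by summing over coordinates.

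### A.1 Proof of Theorem 3.1

Condition 1 gives $3/8\le\mathrm E\|x\|^2\le2$, so $\kappa_S\ge3/8$. Since $G$ is nonempty, (4) also gives $\min(D_S,D_{S^c})\ge1/(2\varepsilon^2)$.

In the first two lemmas, $x$ is a fixed tensor satisfying (4). For a label tuple $\sigma$, let
$$Z_\sigma=\langle x,a^{(1)}_{\sigma_1}\circ\cdots\circ a^{(m)}_{\sigma_m}\rangle.$$
For distinct tuples, these variables are centered and uncorrelated, with variance $\|x\|^2$. This last fact holds for every $x$.

**Lemma A.1.** *Fix a mode $i$ and write $Z_\sigma=\langle a^{(i)}_{\sigma_i},u_\sigma\rangle$, where $u_\sigma$ is the contraction of $x$ with the other factors. Put $\Gamma_{\sigma\sigma'}=1\{\sigma_i=\sigma_i'\}\langle u_\sigma,u_{\sigma'}\rangle$. Then*
$$\|\Gamma_{\sigma\sigma'}-1\{\sigma=\sigma'\}\|_{L^6}\le C\varepsilon.$$

*Proof.* We may assume $\sigma_i=\sigma_i'$. For $l\ne i$, write
$$a^{(l)}_{\sigma_l}a^{(l)\top}_{\sigma'_l}=1\{\sigma_l=\sigma'_l\}I+Q_l.$$
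The matrices $Q_l$ are independent, and $\mathrm E\langle Q_l,M\rangle^2\le2\|M\|^2$ for every $M$.

Expand $\langle u_\sigma,u_{\sigma'}\rangle$ accordingly. The term without any $Q_l$ is $1\{\sigma=\sigma'\}\|x\|^2$. Every other nonzero term is $\langle x_Ux_U^\top,\bigotimes_{l\in U}Q_l\rangle$ for a nonempty set $U$ that omits $i$. Such a set is a cut.

The second-moment operator of a tensor product of independent factors is the tensor product of their second-moment operators. Each of these terms therefore has second moment at most
$$2^m\|x_Ux_U^\top\|^2\le2^m\varepsilon^2\|x\|^2.$$
This proves the bound in $L^2$. Hypercontractivity gives it in $L^6$. □

**Lemma A.2.** *(i) Declare each label in each mode old or new. Let $J$ be a finite set of tuples, each containing a new label. On an enlarged probability space, there is a standard normal vector $(N_\sigma)_{\sigma\in J}$, independent of the old factors, such that*
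$$\|Z_\sigma-N_\sigma\|_{L^6}\le C\sqrt{|J|}\,\varepsilon.$$

*(ii) For the vector $Z$ in (2) and bounded measurable $\varphi$,*
$$\|\varphi(Z)\|_{L^2}\le\|\varphi\|_\gamma+CK\varepsilon\|\varphi\|_\infty.$$

*Proof.* (i) Let $J_i$ contain the tuples whose last new label is in mode $i$. Reveal the old factors first, and then the new factors mode by mode.

For $\sigma\in J_i$, the vector $u_\sigma$ is known before the new factors of mode $i$ are revealed. Given the past, $(Z_\sigma)_{\sigma\in J_i}$ is therefore $N(0,\Gamma)$. Write it as $\Gamma^{1/2}N^{(i)}$, where $N^{(i)}$ is standard normal and independent of the past. If $\Gamma$ is singular, use auxiliary noise on its kernel.

The conditional variance of $Z_\sigma-N_\sigma$ is
$$[(\Gamma^{1/2}-I)^2]_{\sigma\sigma}\le[(\Gamma-I)^2]_{\sigma\sigma}=\sum_{\sigma'}\big(\Gamma_{\sigma\sigma'}-1\{\sigma=\sigma'\}\big)^2.$$
Now apply Lemma A.1.

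(ii) Given the factors of modes $2,\ldots,m$, we have $Z\sim N(0,\Gamma)$. Let $\mu_k$ be the eigenvalues of $\Gamma$. Let $q_1$ and $q_0$ be densities of $N(0,\Gamma)$ and $N(0,I)$ with respect to a common measure. Then
$$\|\sqrt{q_1}-\sqrt{q_0}\|_2^2=2-2\prod_k\Big(\frac{2\sqrt{\mu_k}}{1+\mu_k}\Big)^{1/2}\le2\sum_k\frac{(1-\sqrt{\mu_k})^2}{1+\mu_k}\le2\|\Gamma-I\|^2.$$
Hence $\|\varphi\sqrt{q_1}\|_2\le\|\varphi\|_\gamma+\sqrt2\,\|\varphi\|_\infty\|\Gamma-I\|$. Take the $L^2$ norm over the conditioning factors and use Lemma A.1. □

The next lemma is the step that uses the spectral norm.

**Lemma A.3.** *Let $\alpha'$ and $\alpha''$ be independent outer products of $m$ independent standard normal vectors. If $|w(\mathbf X)|\le1_G$, then*
$$\mathrm E\big\|\mathrm E_X[w(\mathbf X)\,\mathbf X\langle x,\alpha'\rangle\langle x,\alpha''\rangle]\big\|_S\le C\sqrt{\kappa\kappa_S}\,\varepsilon\log^m(1/\varepsilon).$$

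*Proof.* The matrix is linear in each of $2m$ independent normal vectors. Apply (A.1) to them in turn, bounding the maximum of two $q$th powers by their sum. Each application attaches one index either to the rows or to the columns. The left side is therefore at most $Cq^m\max_{U,V}\|F_{U,V}\|_{(q)}$, where
$$F_{U,V}=\mathrm E[w\,\mathbf X_S\otimes x_U\otimes x_V],\qquad U,V\subseteq\{1,\ldots,m\}.$$
By (A.2) and (4), $\|F_{U,V}\|_{(2)}\le\frac32\sqrt\kappa$.

For random matrices $A,B,M$, we can factor
$$A\otimes B\otimes M=(A\otimes I\otimes I)(I\otimes I\otimes M)(I\otimes B\otimes I).$$
Pairing with two unit vectors and applying Cauchy–Schwarz gives
$$\|\mathrm E\,A\otimes B\otimes M\|_{\rm op}\le\|\mathrm EAA^\top\|_{\rm op}^{1/2}\,\|\mathrm EB^\top B\|_{\rm op}^{1/2}\,\sup\|M\|_{\rm op}.$$
Take $A=\mathbf X_S$, $B=x_U$ and $M=wx_V$. Here $\|\mathrm EB^\top B\|_{\rm op}\le\kappa D_U/D$ and $\|\mathrm EBB^\top\|_{\rm op}\le\kappa/D_U$. The inequality and its transpose yield
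$$\|F_{U,V}\|_{\rm op}\le\sqrt{\kappa\kappa_S}\,\min\Big(\frac{D_U}{D_S},\frac{D_S}{D_U}\Big)^{1/2}\sup_G\|x_V\|_{\rm op}.$$

If $V$ is a cut, the last factor is at most $\varepsilon$. If $U$ is a cut, exchange $U$ and $V$, which only permutes rows and columns. Otherwise $D_U\in\{1,D\}$, so the minimum is at most $2\varepsilon^2$, and the last factor is at most $\sqrt{3/2}$. In every case, $\|F_{U,V}\|_{\rm op}\le\sqrt{3\kappa\kappa_S}\,\varepsilon$.

Consequently,
$$\|F_{U,V}\|_{(q)}\le\|F_{U,V}\|_{\rm op}^{1-2/q}\|F_{U,V}\|_{(2)}^{2/q}\le C\sqrt{\kappa\kappa_S}\,\varepsilon^{1-2/q}.$$
Choose $q=2+\log(1/\varepsilon)$. □

The last lemma extracts two linear factors from the nonlinear part of a link.

**Lemma A.4.** *Let $|f|\le1$, $t=\sqrt\theta$ and $s>0$, and suppose that $v=(t,s,s)^\top$ has norm at most one. Let $(\xi^0_k,\xi'_k,\xi''_k)$, $k\le K$, be independent $N(0,I_3-vv^\top)$ vectors. There are functions $w_{kl}$, bounded by one and $(1-\theta)^{-1/2}$-Lipschitz, such that for every $z$,*
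$$(P_\theta f)^\sharp(z)=\frac\theta{s^2}\sum_{k,l}\mathrm E\big[(sz+\xi')_k\,(sz+\xi'')_l\,w_{kl}(tz+\xi^0)\big].\tag{A.3}$$

*Proof.* The function $F=P_tf$ is bounded by one and $(1-\theta)^{-1/2}$-Lipschitz, and $P_tF=P_\theta f$. Define
$$w_{kl}(z)=\int_0^1\mathrm E\Big[F\big(uz+\sqrt{1-u^2}N\big)\big(N_kN_l-1\{k=l\}\big)\Big]\frac{du}{1+u}.$$
Both bounds on $w_{kl}$ follow from $\mathrm E|N_kN_l-1\{k=l\}|\le\sqrt2$ and $\sqrt2\log2<1$.

Write $\bar\varphi(y)=\mathrm E\varphi(y+N)$. Gaussian integration by parts gives
$$\bar w_{kl}(y)=\int_0^1(1-u)\,\partial_k\partial_l\bar F(uy)\,du.$$
By Taylor's formula,
$$\sum_{k,l}y_ky_l\,\bar w_{kl}(y)=\bar F(y)-\bar F(0)-y^\top\nabla\bar F(0).$$

Substitute $z=y+N$ in (A.3) and take expectations. The three vectors on the right become independent normal vectors with identity covariance and means $sy$, $sy$ and $ty$. The right side thus becomes
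$$\bar F(ty)-\bar F(0)-ty^\top\nabla\bar F(0).$$
The left side gives the same expression, because $\overline{P_tF}(y)=\bar F(ty)$. Gaussian convolution is injective on continuous functions of polynomial growth, so (A.3) follows. □

Next we prove Theorem 3.1.

*Step 1: three independent copies of the directions.* Put
$$\rho=\theta^{1/(2m)},\qquad\nu=\sqrt{(1-\rho^2)/2},\qquad t=\rho^m,\qquad s=\nu^m.$$
Then $t^2+2s^2\le1$ and $s^{-2}\le\{2m/(1-\theta)\}^m$. Let $O$ be an orthogonal $3\times3$ matrix with first column $(\rho,\nu,\nu)^\top$.

Call the factors in (2) old. For each old factor $a$, draw two new factors $\tilde a$ and $\check a$, and set
$$(a^0,a',a'')^\top=O\,(a,\tilde a,\check a)^\top.$$
The families $a^0$, $a'$ and $a''$ are independent and standard normal. Let $Z^0$, $Z'$ and $Z''$ be the index vectors built from them as in (2).

*Step 2: representation of the link.* Fix $x$ satisfying (4). By multilinearity, $(Z_k^0,Z_k',Z_k'')^\top$ is a linear image of the $3^m$ variables $Z_\sigma$ obtained by choosing $a$, $\tilde a$ or $\check a$ in each mode. The three rows of this linear map are tensor powers of the rows of $O$, so they are orthonormal.

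The all-old tuple contributes $vZ_k$. The remaining tuples, over all $k$, are distinct, and each contains a new label. Replace their variables by the $N_\sigma$ of Lemma A.2(i). This turns $(Z^0,Z',Z'')$ into
$$(tZ+\xi^0,\ sZ+\xi',\ sZ+\xi''),$$
where $\xi$ has the law in Lemma A.4 and is independent of the old factors.

Each coordinate changes by at most $C\sqrt K\varepsilon$ in $L^6$. Each has $L^6$ norm at most $C$ before and after the change. By Hölder's inequality and the bounds on $w_{kl}$, the product $Z_k'Z_l''w_{kl}(Z^0)$ changes by at most $CK(1-\theta)^{-1/2}\varepsilon$ in $L^2$. Now (A.3) gives
$$(P_\theta f)^\sharp(Z)=\frac\theta{s^2}\sum_{k,l}\mathrm E\big[Z'_kZ''_l\,w_{kl}(Z^0)\mid x,\text{ old factors}\big]+\Delta.\tag{A.4}$$
Here $\|\Delta\|_{L^2}\le CK^3(1-\theta)^{-m-1/2}\varepsilon$ for every such $x$.

*Step 3: the first bound.* Multiply (A.4) by $1_G\mathbf X$ and apply $\mathrm E_X$. By Fubini's theorem and Jensen's inequality, the $(k,l)$ conditional expectation contributes an expected norm of at most
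$$\mathrm E\big\|\mathrm E_X[1_Gw_{kl}(Z^0)\,\mathbf XZ'_kZ''_l]\big\|_S.$$
Given the family $a^0$, this is bounded by Lemma A.3. The contribution of $\Delta$ is bounded by (A.2).

It remains to treat $G^c$. Since $\sum_kf_k^2\le1$, for every $x$ we have
$$\mathrm E[(P_\theta f)^\sharp(Z)^2\mid x]\le8(1+\|x\|^2).$$
By (A.2) and Condition 1, the event $G^c$ contributes at most $3\sqrt\kappa\,\varepsilon$. Adding the three contributions proves the first bound in (5).

*Step 4: the second bound.* Put $\varphi=f-P_\theta f$. Lemma A.2(ii) and $P(G^c)\le\varepsilon^2$ give
$$\|\varphi(Z)\|_{L^2}\le\|\varphi\|_\gamma+CK\varepsilon.$$
The affine part $\varphi_0+\sum_k\varphi_kZ_k$ has $L^2$ norm at most $\sqrt2\|\varphi\|_\gamma$. Hence (A.2) gives
$$\mathrm E\|R(\varphi)\|\le\sqrt\kappa\,(3\|\varphi\|_\gamma+CK\varepsilon).$$
Since $R$ is linear, enlarging $C_m$ completes the proof. □

### A.2 Proof of Theorem 3.2

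Assume (a). For each fixed $\varepsilon$, bounded convergence gives $P(G)\to1$ and $\mathrm E[\|x\|^21_G]\to1$. Since $\mathrm E\|x\|^2=1$, Condition 1 holds along some sequence $\varepsilon\to0$.

*(a) implies (b).* Let $\varphi$ be bounded, with bounded continuous gradient. Lemma A.2(i), with all labels new, gives $\mathrm E\varphi(Z)\to\mathrm E\varphi(N)$.

The gradient of $\mathrm E_X\varphi(Z)$ with respect to a factor of mode $i$ is a sum of at most $K$ terms. Each is the contraction of $\mathrm E_X[\mathbf X\,\partial_k\varphi(Z)]$ with $D^{-1/2}$ times the other factors of $\beta_k$. The first tensor is bounded by (A.2), and the second has mean squared norm $1/p_i$. The Poincaré inequality gives $\operatorname{var}\mathrm E_X\varphi(Z)\to0$, which proves (b).

*(a) implies (c).* Let $\phi$ be the density of $\tau N$, and put
$$f_y(z)=\phi(y-z),\qquad \ell(y)=\frac{1}{1+\tau^2}\sum_ky_k\Sigma\beta_k.$$
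Given $\beta$, the density of $W$ is $q(y)=\mathrm E_Xf_y(Z)$. Let $q_0(y)=\mathrm Ef_y(N)$. The linear coefficients of $f_y$ are $q_0(y)y_k/(1+\tau^2)$. Therefore
$$q(y)\{\mathrm E(\mathbf X\mid W=y,\beta)-\ell(y)\}=R(f_y)+\{q_0(y)-q(y)\}\ell(y).$$

By Theorem 3.1 and (b), the expected $\|\cdot\|_S$ norm of the right side tends to zero for each $y$. By (A.2), it is bounded on compact sets. Integrating over $\|y\|\le M$ shows that the norm in (c), multiplied by $1\{\|W\|\le M\}$, tends to zero in mean. Since $W$ is tight, (c) follows.

*For $K=1$, either (b) or (c) implies that $Z\to N(0,1)$ unconditionally.* This is immediate for (b).

Assume (c). We have $\|\beta\|\to1$ in probability. Also, $\langle\beta,\Sigma\beta\rangle$ has mean one and, by the Poincaré inequality, variance $O(1/\min_ip_i)$. Pairing (c) with $\beta$ gives
$$\mathrm E(Z\mid W,\beta)-W/(1+\tau^2)\to0$$
in probability. The convergence also holds in $L^1$, because the left side is bounded in $L^2$.

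Let $\chi$ be the characteristic function of $Z$. Uniformly in $u$,
$$\mathrm E\Big[\Big(Z-\frac W{1+\tau^2}\Big)e^{iuW}\Big]=\frac{-i\tau^2}{1+\tau^2}\,e^{-\tau^2u^2/2}\{\chi'(u)+u\chi(u)\}\to0.$$
Thus the derivative of $e^{u^2/2}\chi(u)$ tends to zero locally uniformly. Since $\chi(0)=1$, we get $\chi(u)\to e^{-u^2/2}$.

*Unconditional normality implies (a).* A multiple Wiener integral $F$ of order $m$ with symmetric kernel $\psi$ satisfies
$$\mathrm EF^4-3(\mathrm EF^2)^2\ge\sum_{r=1}^{m-1}\|\psi\otimes_r\psi\|^2,$$
where $\otimes_r$ contracts $r$ indices (Nualart and Peccati, 2005; Nourdin and Peccati, 2012, Lemma 5.2.4).

Given $x$, the variable $Z$ is such an integral over $\bigoplus_i\mathbb R^{p_i}$, and its kernel is the symmetrization of $x$. For $r=m-|U|$, the contraction has a block equal to $r!(m!)^{-2}x_Ux_U^\top$. So there is $c=c(m)>0$ with
$$\mathrm E(Z^4\mid x)\ge3\|x\|^4+c\|x\|_U^4.$$

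Let $A_M=\{\|x\|^2\le M\}$, so that $P(A_M^c)\le1/M$. Since $\mathrm EZ^2=1$ and $Z\to N(0,1)$, the variables $Z^2$ are uniformly integrable. Hence
$$\pi_M:=\limsup\mathrm E[\|x\|^21_{A_M^c}]=\limsup\mathrm E[Z^21_{A_M^c}]\to0\quad\text{as }M\to\infty.$$
By hypercontractivity, $Z^41_{A_M}$ is uniformly integrable, so $\limsup\mathrm E[Z^41_{A_M}]\le3$. Combining these facts,
$$\limsup\mathrm E\big[\{3(\|x\|^2-1)^2+c\|x\|_U^4\}1_{A_M}\big]\le3-6(1-\pi_M)+3=6\pi_M.$$
Letting $M\to\infty$ proves (a). □

### A.3 Proof of Theorem 3.3

Theorem 3.1 gives $r_n\to0$. Fix a slice $h$, and put
$$\upsilon_j=1\{Y_j\in I_h\}-\langle \mathbf X_j,L_h\rangle,\qquad \Xi=\frac1n\sum_j\delta_j\upsilon_j\mathbf X_j.$$

*The score is small.* We have
$$\mathrm E(\Xi\mid\beta)=R(f^h)-\mathrm E[(1-\delta_1)\upsilon_1\mathbf X_1\mid\beta].$$
Since $\delta_1=1$ on $G$, the last term has expected norm $O(\varepsilon)$ by (A.2) and Condition 1.

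For independent positive semidefinite $k\times k$ matrices $A_j$ of norm at most $L$, the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1) gives
$$\mathrm E\Big\|\sum_jA_j\Big\|_{\rm op}\le2\Big\|\sum_j\mathrm EA_j\Big\|_{\rm op}+L\log k.$$
Let $V$ be the larger operator norm of $\sum_j\delta_j\mathbf X_{j,S}\mathbf X_{j,S}^\top$ and $\sum_j\delta_j\mathbf X_{j,S}^\top \mathbf X_{j,S}$. Since $D\le d^2$ and $d\log d=o(n)$,
$$\mathrm EV=O(nd+D\log d)=O(nd).$$
Given the predictors, hypercontractivity with $q=2+\log n$ gives $\mathrm E\max_j\delta_j|\upsilon_j|\le C\log^{m/2}n$.

Now symmetrize given $\beta$, and apply (A.1) with $q=2+\log d$. This yields
$$\mathrm E\|\Xi-\mathrm E(\Xi\mid\beta)\|_S\le\frac{C\sqrt{\log n}}n\,\mathrm E\big[V^{1/2}\max_j\delta_j|\upsilon_j|\big]=O(r_n).$$
Hence $\|\Xi\|_S\le\lambda/2$ with probability tending to one. The same argument gives $\mathrm E\|n^{-1}\sum_j\zeta_j\delta_j\mathbf X_j\|_S=O(r_n)$ for random signs $\zeta_j$.

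*The loss has restricted curvature.* We follow the small-ball method of Mendelson (2015). Let
$$\mathcal C=\{B:\|B\|=1,\ \|B_S\|_*\le4\sqrt{2K}\},\qquad \psi(u)=\min(|u|,b).$$
Condition 2 gives $\mathrm E\psi(\delta_1\langle \mathbf X_1,B\rangle)\ge b(b-\varepsilon^2)$ on $\mathcal C$.

By symmetrization, contraction and the preceding bound, the empirical means of these variables differ from their expectations by $O_P(r_n)$, uniformly on $\mathcal C$. With probability tending to one, they all exceed $b^2/2$. On that event,
$$\inf_{B\in\mathcal C}\frac1n\sum_j\delta_j\langle \mathbf X_j,B\rangle^2\ge b^4/4.$$

*Conclusion.* Put $\Delta=\widehat B_h-L_h$. Optimality gives
$$\frac1{2n}\sum_j\delta_j\langle \mathbf X_j,\Delta\rangle^2\le\frac\lambda2\|\Delta_S\|_*+\lambda\big(\|(L_h)_S\|_*-\|(L_h+\Delta)_S\|_*\big).$$
Write $\Delta_S=\Delta'+\Delta''$, where $\Delta''$ is the part orthogonal to both the row space and the column space of $(L_h)_S$. Then $\Delta'$ has rank at most $2K$, and the right side is at most
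$$\frac\lambda2\big(3\|\Delta'\|_*-\|\Delta''\|_*\big).$$
Thus $\|\Delta_S\|_*\le4\|\Delta'\|_*\le4\sqrt{2K}\|\Delta\|$. The curvature bound now gives $\|\Delta\|\le12\sqrt{2K}\lambda/b^4$.

The Gram matrix of the $\beta_k$ tends to $I_K$ in probability. By Condition 3, the matrix with columns $\operatorname{vec}(L_h)$ has range $\mathcal S$, and its $K$th singular value is bounded away from zero in probability. Its estimate differs from it by $O_P(\lambda)$. Weyl's inequality shows that the threshold $\sqrt\lambda$ selects $K$ vectors with probability tending to one. Wedin's perturbation bound then gives the stated rate. □

### A.4 Proof of Proposition 4.1

For any odd function $\varphi$, orthonormality of the $E_{u,l}$ gives
$$\|\mathrm E_X[\mathbf X^{(\kappa)}\varphi(Z)]\|^2=\kappa\,\mathrm E_X\varphi(Z)^2.\tag{A.5}$$

(i) The first unfolding has $p$ rows, and $f^\sharp$ is odd. Hence
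$$\mathrm E\|R(f)\|_{\{1\}}\ge p^{-1/2}\,\mathrm E\|R(f)\|\ge\sqrt{\kappa/p}\;\mathrm E|f^\sharp(Z)|.$$
Given the predictor, $Z$ is a standardized sum of $p$ independent products of normal variables. Therefore $\mathrm E|f^\sharp(Z)|\to\mathrm E|f^\sharp(N)|>0$.

(ii) We have $\|x\|\to1$ in probability and $\mathrm E\|\mathbf V\|_S\le\sqrt{D_S}+\sqrt{D_{S^c}}$. So property (a) of Theorem 3.2 holds, and Condition 1 follows as in A.2. The normal component gives Condition 2. Condition 3 holds because $\mathrm E[N\,1\{N>0\}]\ne0$.

The SIR direction is $M=\mathrm E(\mathbf XY\mid\beta)$. By Theorem 3.2(b) and bounded second moments,
$$\langle M,\beta\rangle/\|\beta\|\to\sqrt{2/\pi}.$$

The part of $\mathbf V$ orthogonal to $\beta$ is independent of $Y$. Put $Z_0=\langle \mathbf X^{(1)},\beta\rangle$ and
$$\psi(z)=\mathrm E_N\operatorname{sign}\big(\sqrt\omega\,z+\sqrt{1-\omega}\,\|\beta\|N\big).$$
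By (A.5), the part of $M$ orthogonal to $\beta$ has squared norm
$$\omega\min_c\mathrm E_X\{\psi(Z_0)-cZ_0\}^2=\omega\Big[\mathrm E_X\psi(Z_0)^2-\frac{\{\mathrm E_XZ_0\psi(Z_0)\}^2}{\|\beta\|^2}\Big].$$
Apply Theorem 3.2(b) to $\mathbf X^{(1)}$. The right side tends in probability to $\frac2\pi\,\omega(\arcsin\omega-\omega)$. Dividing by $2/\pi$ proves the claim. □

## References

Ai, A., Lapanowski, A., Plan, Y. and Vershynin, R. (2014). One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra Appl.*, 441:222–239.

Bandeira, A. S., Lucca, K., Nizić-Nikolac, P. and van Handel, R. (2025). Matrix chaos inequalities and chaos of combinatorial type. *Proc. ACM Symposium on Theory of Computing*.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*, 12:793–815.

Ding, S. and Cook, R. D. (2015). Tensor sliced inverse regression. *J. Multivariate Anal.*, 133:216–231.

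Dümbgen, L. and Del Conte-Zerial, P. (2013). On low-dimensional projections of high-dimensional distributions. *IMS Collections*, 9:91–104.

Haagerup, U. and Pisier, G. (1993). Bounded linear operators between C*-algebras. *Duke Math. J.*, 71:889–925.

Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, 21:867–889.

Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.*, 41:464–483.

Li, B., Kim, M. K. and Altman, N. (2010). On dimension folding of matrix- or array-valued statistical objects. *Ann. Statist.*, 38:1094–1121.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, 86:316–327.

Mendelson, S. (2015). Learning without concentration. *J. ACM*, 62(3), Article 21.

Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Statist.*, 39:1069–1097.

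Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*, 33:177–193.

Pisier, G. (2003). *Introduction to Operator Space Theory*. Cambridge University Press.

Plan, Y. and Vershynin, R. (2016). The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory*, 62:1528–1537.

Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli*, 24:565–591.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8:1–230.

Xing, X., Zeng, P., Ye, Y. and Zhong, W. Parsimonious tensor dimension reduction. Manuscript.
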